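\documentclass[11pt,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\SD}{\mathrm{SADDT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Ex}{\mathcal{E}}

\begin{document}
\begin{center}
{\Large Exact Efficiency and Optimality of EWMA Charts for Arbitrary\\[2pt] Mean Changes in High-dimensional Data Streams}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
ABSTRACT
\end{center}
\begin{quote}
{\em We show that any procedure for detecting a mean change in Gaussian data streams can be imitated by a chart that keeps only exponentially weighted moving averages (EWMA), or the state of another linear filter. The first-order cost in stationary average delay detection time (SADDT) depends on the filter alone, and not on the dimension, the covariance or the signal. One EWMA costs exactly the factor $1.2277$ for every class of signals, and hard thresholding attains this factor for sparse signals. With $m$ registers per stream and a squared signal strength known up to a factor $R$, the least relative excess delay is asymptotically $(1+\ln R)/(\pi^2m)$. For large $R$ it is attained by EWMAs with geometrically spaced rates. Time-varying recursions cannot improve on it. For a change in one of very many streams, neither can data-driven common weights or resets. The dimension is unrestricted, and the delays are assumed subpolynomial in $ARL_0$.}
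\end{quote}

\noindent{\bf Keywords:} Stationary average delay detection time; Change point; EWMA procedure; Sparse signal; Hypercontractivity; Blaschke product.\\

\noindent{\bf Mathematics Subject Classification:} Primary 62L10; Secondary 62C20, 41A20

\section{Introduction}

Procedures for detecting a common change in many data streams are mainly of two kinds. Those of the first kind scan over candidate change points, as in Lai (1995), Xie and Siegmund (2013), Chan (2017), Chen, et al. (2022), Gong, et al. (2024) and Moen (2025). They are optimal, to first order or in rate, for particular classes of signals, but they store many partial sums. Wang and Xie (2022) review the resulting conflict between computation and speed of detection.

Those of the second kind update a few numbers per stream. The standard example is the multivariate EWMA (MEWMA) chart of Lowry, et al. (1992). In one dimension, Srivastava and Wu (1993) showed that the best EWMA chart is asymptotically slower than the optimal procedure by the factor
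\begin{equation}\label{c1}
c_1=\min_{y>0}\frac{y}{2(1-e^{-y})^2}=1.2277\ldots,\qquad\text{attained at } y_1=1.2564\ldots
\end{equation}
Wu and Wu (2022) found the same factor for the MEWMA chart with a quadratic alarm rule, when the dimension is small compared with $\ln ARL_0$. They proposed threshold versions for sparse signals. On the basis of simulations, they recommended EWMA charts over window-based and adaptive ones. In one dimension, Han and Tsung (2004) and Han, et al. (2007) run EWMA charts with several weights in parallel, and Apley and Chin (2007) optimize general linear filters numerically.

The recommendation raises two questions. How much is lost by keeping only EWMAs, when the dimension is large and the signal has a structure such as sparsity? Could another recursion make better use of the same memory? These look difficult, because for most signal classes and covariances there is no formula even for the optimal delay. We answer both to first order without needing such a formula.

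Section 2 defines the charts and a function $J(n)$, the number of post-change observations that a filter effectively retains $n$ steps after the change. Section 3 proves the main result. If any procedure detects a signal with delay $D$, a chart on the filter detects it once $J(n)$ reaches $D$, simultaneously for all signals, and there is a converse. In particular, $c_1$ is the exact cost of one EWMA for every signal class in every dimension. Section 4 finds the best use of $m$ registers per stream. For example, dyadic EWMAs imitate every procedure with at most $8.5\%$ more delay, while no linear recursion of the same size can guarantee $6.9\%$. Section 5 treats hard thresholds and data-driven weights.

Several ideas come from earlier work. Bounding delays through tests goes back to Lorden (1971) and Lai (1995). Smoothing a test and applying reverse hypercontractivity, the first step of Lemma 1, is used by Liu, et al. (2018), and by Nagda and Wein (2026) to turn weak Gaussian tests into strong ones. Orders of magnitude for related approximation and storage problems are given by Glover, et al. (1991), Datar, et al. (2002) and Fran\c{c}ois, et al. (2025). Geometric time constants are advocated under other criteria by Shankar and Howard (2013) and Cao (2026).

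\section{Recursive Multivariate Charts}

We observe
\[
X_t=\mu\one_{[t>\nu]}+Z_t\in\mathbb R^N,\qquad t=1,2,\ldots,
\]
where the $Z_t$ are i.i.d. $N(0,\Sigma)$ and $\Sigma$ is known and nonsingular. Multiplication by $\Sigma^{-1/2}$ commutes with all the recursions below and our signal classes are arbitrary, so we may take $\Sigma=I_N$. We write $P_\nu^\mu$ for the law of the data, and $P_\infty$ when there is no change.

A {\em procedure} is a possibly randomized stopping time $\tau\ge1$ with $\gamma\le ARL_0=E_\infty\tau<\infty$. All charts are required to meet this constraint. If $\tau$ is restarted after each false alarm, its stationary delay is
\[
\SD(\tau,\mu)=\frac1{E_\infty\tau}\sum_{\nu\ge0}E_\nu^\mu(\tau-\nu)^+ ;
\]
see Srivastava and Wu (1993) and Pollak and Tartakovsky (2009). Let $Q^\mu$ be the law obtained by drawing $\nu$ with probability $w_\nu=P_\infty(\tau>\nu)/E_\infty\tau$ and conditioning $P^\mu_\nu$ on $\tau>\nu$. Then $\SD$ is the $Q^\mu$-mean of $T=\tau-\nu$. The $w_\nu$ are nonincreasing and at most $1/\gamma$, so
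\begin{equation}\label{level}
Q^0(T\le k)=\sum_{\nu\ge0}(w_\nu-w_{\nu+k})\le k/\gamma .
\end{equation}

Limits are taken as $\gamma\to\infty$, and everything not declared fixed may depend on $\gamma$. In particular $N$ may grow at any rate. A quantity is {\em moderate} if it is at most $\gamma^{o(1)}$. For a nonempty class $\Theta\subset\mathbb R^N$ put
\[
D^*(\Theta)=\inf_\tau\sup_{\mu\in\Theta}\SD(\tau,\mu),
\]
where the infimum is over all procedures. We call $\Theta$ {\em regular} if $D^*(\Theta)$ is moderate and tends to infinity.

\medskip\noindent{\bf (1) Linear charts}

A {\em linear chart with $m$ registers} keeps the $m\times N$ matrix
\begin{equation}\label{rec}
Y_t=A_tY_{t-1}+b_tX_t^T
\end{equation}
and makes an alarm at time $t$ with probability $\psi_t(Y_t)$. Here $A_t\in\mathbb R^{m\times m}$ and $b_t\in\mathbb R^m$ are deterministic, the functions $\psi_t$ are arbitrary, and $Y_0$ is independent of the data. This covers EWMA and moving average charts with any thresholding, window-limited likelihood ratio charts, and scans over deterministic grids of partial sums.

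\medskip\noindent{\bf (2) Charts on a filter}

A {\em filter} is a constant pair $(A,b)$, $b\neq0$, where $A$ has spectral radius $r_A<1$. It is moderate if $m$ and $1/(1-r_A)$ are. A chart on a filter is {\em time-invariant} if $\psi_t$ does not depend on $t$. Let $V\subset\ell^2$ be the space of weight sequences $v(u)=c^TA^ub$, $u\ge0$, with $c\in\mathbb R^m$. Define
\begin{equation}\label{J}
J(n)=\max\Big\{\Big(\sum_{0\le u<n}v(u)\Big)^2:\ v\in V,\ \|v\|=1\Big\},\qquad 1\le n\le\infty .
\end{equation}
For finite $n$ we have $J(n)=n-\dist^2(\one_{[0,n)},V)$. The EWMA $Y_t=(1-\beta)Y_{t-1}+\beta X_t^T$ has
\begin{equation}\label{J1}
J(n)=\coth(y/2)\,(1-e^{-yn})^2,\qquad e^{-y}=1-\beta .
\end{equation}
The {\em shift register}, which stores the last $m$ observations, has $J(n)=\min(n,m)$. An {\em EWMA bank} consists of several EWMAs with different weights.

\medskip\noindent{\bf (3) Associated tests}

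A {\em test} is a measurable map $\phi:\mathbb R^N\to[0,1]$. Its power is $\phi[\theta]=E\phi(\theta+G)$ with $G\sim N(0,I_N)$, and its level is $\phi[0]$. We use sufficiency in the following form.

\begin{quote}
(S) Consider finitely many linear combinations of a block of observations, of which the last $k$ have mean $\mu$. Let $a_0$ be the squared norm of the projection of the indicator of these $k$ times on the span of the weights. For any $a\ge a_0$, the combinations can be simulated from one $N(\sqrt a\,\mu,I_N)$ vector without knowing $\mu$.
\end{quote}

Indeed, in a suitable orthonormal basis of the span, one combination is $N(\sqrt{a_0}\,\mu,I_N)$ and the others are independent $N(0,I_N)$. The first is obtained by shrinking the given vector and adding noise.

\section{Exact Efficiency of a Filter}

\begin{theorem}
Fix $\eta\in(0,1)$, and consider a moderate filter and a moderate integer $W$. For all large $\gamma$ the following hold.

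(a) For every procedure $\tau$ there is a time-invariant chart $\tau'$ on the filter such that, for all $\mu\in\mathbb R^N$ and $n\le W$,
\[
\min\{J(n),J(\infty)\}\ge(1+\eta)^3\,\SD(\tau,\mu)\quad\Longrightarrow\quad \SD(\tau',\mu)\le n+\eta .
\]

(b) For every chart $\tau$ on the filter there is a procedure $\tau'$ such that, for all $\mu\in\mathbb R^N$ and $n\le W$,
\[
(1+\eta)\,\SD(\tau,\mu)\le n\quad\Longrightarrow\quad \SD(\tau',\mu)\le(1+\eta)^2\max_{k\le n}J(k)+6 .
\]
\end{theorem}

We need three lemmas. In them $\gamma$ is large, $c$ denotes a positive number, and
\[
\kappa=\eta^2/200,\qquad M=\lceil\gamma^\kappa\rceil .
\]
The first says that a slightly stronger signal reduces both errors of any test, in any dimension.

\begin{lemma}
If $\phi[0]\le\gamma^{-1+2\kappa}$, there is a test $\psi$ with $\psi[0]\le\gamma^{-1-\kappa}$ such that
\[
\psi[c\theta]\ge1-\gamma^{-2\kappa}\qquad\text{whenever }\ \phi[\theta]\ge\gamma^{-\kappa}\ \text{ and }\ c^2\ge1+\eta .
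\]
\end{lemma}

\noindent{\it Proof.} Let $r=(1+\eta)^{-1/2}$, so that $1-r\ge\eta/4$. Put $f(x)=E\phi(rx+\sqrt{1-r^2}\,G)$ and $\lambda=\gamma^{-\eta/12}$. Nelson's (1973) inequality states that $\|f\|_{1+1/r^2}\le\|\phi\|_2$ under the standard Gaussian measure. Hence
\[
P(f(G)\ge\lambda)\le\lambda^{-3}\phi[0]^{1+\eta/2}\le\gamma^{-1-\eta/4+3\kappa}\le\gamma^{-1-\kappa}.
\]
For $r$-correlated standard Gaussian vectors $G,G'$ and $g_1,g_2\ge0$, Borell's (1982) reverse inequality gives $Eg_1(G)g_2(G')\ge\|g_1\|_{1-r}\|g_2\|_{1-r}$. If $g_1,g_2\le1$, the right side is at least $(Eg_1\,Eg_2)^{1/(1-r)}$. So $p=P(f(\theta/r+G)<\lambda)$ satisfies
\[
(p\,\phi[\theta])^{1/(1-r)}\le E\big[\phi(\theta+G');\,f(\theta/r+G)<\lambda\big]\le\lambda ,
\]
because $E[\phi(\theta+G')\mid G]=f(\theta/r+G)$. Thus the test $\one_{[f\ge\lambda]}$ misses with probability at most $\gamma^{\kappa-\eta^2/48}\le\gamma^{-3\kappa}$ at each point of $\Theta'=\{\theta/r:\phi[\theta]\ge\gamma^{-\kappa}\}$.

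It remains to cover larger multiples. Take finitely many $\theta_i\in\Theta'$, numbers $c_i\ge1$ and probabilities $\pi_i$. The Neyman--Pearson test of level $\gamma^{-1-\kappa}$ against $\sum\pi_iN(\theta_i,I_N)$ has average miss probability at most $\gamma^{-3\kappa}$. The likelihood ratio is convex, analytic and nonconstant, so this test accepts on a convex set $C$. By Pr\'ekopa (1973), $c\mapsto P(c\theta_i+G\in C)$ is log-concave. It exceeds $1/2$ at $0$. If it is at most $1/2$ at $1$, it is therefore nonincreasing on $[1,\infty)$. In either case its value at $c_i$ is at most twice its value at $1$. The average miss probability at the points $c_i\theta_i$ is thus at most $2\gamma^{-3\kappa}$.

The tests of level at most $\gamma^{-1-\kappa}$ form a convex weak$^*$ compact set, on which each power is continuous. By the minimax theorem, one of them misses with probability at most $2\gamma^{-3\kappa}\le\gamma^{-2\kappa}$ at every $c_i\theta_i$. By compactness, one does so on all of $\{c\theta:\theta\in\Theta',\,c\ge1\}$. \qed

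\begin{lemma}
Consider a moderate filter, a moderate $W$, and a moderate number of tests of level at most $\gamma^{-1-\kappa}$. There is a time-invariant chart $\tau'$ on the filter with the following property. Suppose that $n\le W$, $a\ge1$, $\min\{J(n),J(\infty)\}\ge(1+\eta)a$, and one of the tests has power at least $1-\gamma^{-2\kappa}$ at $c\mu$ for all $c^2\ge a$. Then $\SD(\tau',\mu)\le n+\eta$.
\end{lemma}

\noindent{\it Proof.} Start the filter in its stationary law, by simulating in-control observations for $t\le0$. Let $v_n$ attain (\ref{J}) with a nonnegative sum. Then $S^n_t=\sum_uv_n(u)X_{t-u}$ is a linear function of $Y_t$. At each time, apply every test to $S_t^1,\ldots,S_t^W,S_t^\infty$, and make an alarm if one rejects. Independently, make a {\em safety alarm} with probability $1/(4\gamma)$ at each time.

Under $P_\infty$ each $S^n_t$ is $N(0,I_N)$, so the alarm probability at any one time is at most $1/(2\gamma)$. Hence $P_\infty(\tau'>t)\ge1-t/(2\gamma)$ and $\gamma\le E_\infty\tau'\le4\gamma$. Under $P_\nu^\mu$ we have $S^n_{\nu+n}\sim N(\sqrt{J(n)}\,\mu,I_N)$, so the tests miss at time $\nu+n$ with probability at most $\gamma^{-2\kappa}$.

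To control longer delays, let $L$ be the left shift on $V$. It is a contraction whose eigenvalues are eigenvalues of $A$. In Schur form it is a diagonal matrix of norm at most $r_A$ plus a strictly triangular matrix of norm at most $2$. Products containing $m$ strictly triangular factors vanish, so
\begin{equation}\label{mix}
\|L^M\|\le m(2M)^m r_A^{M-m}\le1/\gamma .
\end{equation}
It follows that $\sum_{u\ge M}|v_\infty(u)|\le2\sqrt M/\gamma$. So for each $j\ge1$, $S^\infty_{\nu+jM}$ has mean $c\mu$ with $c^2\ge a$.

The centered states at times $\nu+jM$ form a stationary Gaussian Markov chain. By (\ref{mix}), successive states have canonical correlations at most $1/\gamma$. For Gaussian vectors the maximal correlation equals the largest canonical correlation (Janson (1997, Chapter 10)). So the transition operator $\Pi$ has norm at most $1/\gamma$ on mean-zero functions in $L^2$. Let $g_j\in[0,1]$ be the miss probability given the centered state at time $\nu+jM$. Since $Eg_j\le\gamma^{-2\kappa}$,
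\[
\|g_j^{1/2}\,\Pi\, g_{j+1}^{1/2}\|\le\gamma^{-2\kappa}+\gamma^{-1}\le\gamma^{-\kappa}.
\]
The tests therefore miss at all of the first $j_0=1+\lceil2/\kappa\rceil$ such times with probability at most $\gamma^{-2}$.

Thus $P_\nu^\mu(\tau'>\nu+k)$ is at most $(1-\frac1{4\gamma})^{\nu+k}\gamma^{-2\kappa}$ for $k\ge n$, and at most $(1-\frac1{4\gamma})^{\nu+k}\gamma^{-2}$ for $k\ge j_0M$. For $k<n$ it is at most $P_\infty(\tau'>\nu)$. Summing over $k$ and $\nu$ gives
\[
\SD(\tau',\mu)\le n+4j_0M\gamma^{-2\kappa}+16/\gamma\le n+\eta. \qed
\]

The converse must allow for the conditioning on $\tau>\nu$, which distorts the law of $Y_\nu$. We do this by going back $M$ steps. For any linear chart and $\nu\ge M$, consider the $m$ weight sequences with which $X_{\nu-M+1},\ldots,X_{\nu+k}$ enter $Y_{\nu+k}$. Let $J_\nu(k)$ be the squared norm of the projection of $\one_{(\nu,\nu+k]}$ on their span.

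\begin{lemma}
For every linear chart, moderate $W$ and $a>0$, there is a test $\phi$ with $\phi[0]\le\gamma^{-1+2\kappa}$ such that, for all $\mu$,
\[
Q^\mu\big(\nu\ge M,\ T\le W,\ J_\nu(T)\le a\big)\le W\phi[\sqrt a\,\mu].
\]
\end{lemma}

\noindent{\it Proof.} Draw $k$ uniformly from $\{1,\ldots,W\}$, draw $s$ with probability $w_s$, and put $\nu=s+M$. Draw $Y_s$ from its $P_\infty$-law given $\tau>s$. If $J_\nu(k)>a$, accept. Otherwise use (S) to simulate $Y_{\nu+k}$ under $P_\nu^\mu$ given $Y_s$, and reject with probability $\psi_{\nu+k}(Y_{\nu+k})$. The event that $\tau>s$ and the chart signals at time $\nu+k$ contains $\{\tau=\nu+k\}$, which gives the inequality. It is contained in $\{s<\tau\le s+M+W\}$, so the level is at most $(M+W)/\gamma$ by (\ref{level}). \qed

\medskip\noindent{\it Proof of Theorem 1.} (a) Under $Q^\mu$, the law of $\nu$ and of the history up to $\nu$ does not involve $\mu$. So by (S) there are tests $\phi_k$, $k\le W$, with
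\begin{equation}\label{phik}
\phi_k[\sqrt k\,\mu]=Q^\mu(T\le k).
\end{equation}
Their levels are at most $W/\gamma$. Apply Lemma 1 to each, and Lemma 2 to the resulting tests. Given $\mu$ and $n$ as in (a), take $k=\lfloor(1+\eta)\SD(\tau,\mu)\rfloor$. Then $1\le k\le W$, and Markov's inequality gives $Q^\mu(T\le k)\ge\eta/2$. So Lemma 2 applies with $a=(1+\eta)k$.

(b) By (\ref{mix}), $J_\nu(k)\le J(k)/(1-\gamma^{-2})\le J(k)+1$ for $k\le W$. For each $n\le W$, take the test of Lemma 3 with $a=a_n=1+\max_{k\le n}J(k)$. If $(1+\eta)\SD(\tau,\mu)\le n$, its power at $\sqrt{a_n}\,\mu$ is at least $(\eta/2-M/\gamma)/W\ge\gamma^{-\kappa}$. Apply Lemma 1 to these tests, and then Lemma 2 with the shift register of length $8W$ and with $8W$ in place of $W$. The delay is at most $\lceil(1+\eta)^2a_n\rceil+\eta$. \qed

\medskip
To pass to classes of signals, define the fixed sample size
\[
n^*(\Theta)=\inf\big\{a>0:\ \text{some test has }\phi[0]\le1/\gamma\text{ and }\phi[\sqrt a\,\mu]\ge\tfrac12\text{ for all }\mu\in\Theta\big\}.
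\]
Lemma 1 has two immediate consequences.
\begin{quote}
(L) If $(1+\eta)a<n^*(\Theta)$ and $\phi[0]\le\gamma^{-1+2\kappa}$, then $\phi[\sqrt a\,\mu]<\gamma^{-\kappa}$ for some $\mu\in\Theta$.

(U) Some test of level at most $\gamma^{-1-\kappa}$ has power at least $1-\gamma^{-2\kappa}$ at $c\mu$, for all $\mu\in\Theta$ and $c^2\ge(1+\eta)^2n^*(\Theta)$.
\end{quote}

\begin{cor}
If one of $D^*(\Theta)$ and $n^*(\Theta)$ is moderate and tends to infinity, their ratio tends to $1$.
\end{cor}

\noindent{\it Proof.} If $D^*$ is moderate, take a procedure with worst delay at most $D^*+1$. Use (\ref{phik}) with $k=\lfloor(1+\eta)(D^*+1)\rfloor$. Then (L) gives $n^*\le(1+\eta)^2(D^*+1)$. If $n^*$ is moderate, (U) and Lemma 2 for a shift register give $D^*\le(1+\eta)^3n^*+4$. \qed

\begin{theorem}
For every regular class $\Theta$,
\[
\inf_\tau\sup_{\mu\in\Theta}\SD(\tau,\mu)=(c_1+o(1))\,D^*(\Theta),
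\]
where the infimum is over all charts on a single EWMA, with any weight $\beta\in(0,1]$ and any alarm rules.
\end{theorem}

\noindent{\it Proof.} We use $2/y\le\coth(y/2)\le2/y+1$ in (\ref{J1}). With $y=y_1/n$ we get $J(\infty)\ge J(n)\ge n/c_1$, so Theorem 1(a) gives the upper bound.

For every $\beta$ we also get $J(k)\le k/c_1+1$. Let $k\le W=\lceil2n^*\rceil$. If $\beta\ge M^{-1/2}$, then
\[
J_\nu(k)=J(k)/(1-(1-\beta)^{2(M+k)})\le(1+o(1))(k/c_1+1).
\]
If $\beta<M^{-1/2}$, then $J_\nu(k)\le k^2/\sum_{u<M}(1-\beta)^{2u}=o(1)$. In both cases $J_\nu(k)\le a:=n^*/(1+2\eta)$ for all $k\le c_1n^*/(1+3\eta)$. By Lemma 3 and (L), some $\mu\in\Theta$ satisfies
\[
Q^\mu\big(T\le c_1n^*/(1+3\eta)\big)\le M/\gamma+W\gamma^{-\kappa}\to0 .
\]
Since $\eta$ is arbitrary, Corollary 1 gives the lower bound. \qed

\medskip\noindent{\bf Example 1: Unknown direction.} Let $\Theta=\{\mu:\mu^T\Sigma^{-1}\mu=\delta^2\}$. By invariance, the test in (U) may be taken to be the chi-square test. The chart of Lemma 2 then compares $\max_n(S_t^n)^T\Sigma^{-1}S^n_t$ with a control limit. For one EWMA this is the MEWMA statistic.

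\medskip\noindent{\bf Example 2: Structured signals with cross-sectional dependence.} Let $\Sigma$ come from an intra-class or factor model. Let $\Theta$ be a regular class of sparse vectors, low-rank arrays, or signals on connected parts of a network. Whether or not $D^*(\Theta)$ can be evaluated, the best chart on one EWMA has efficiency $1/c_1=81.45\%$.

\section{Optimal Design and Comparison of Recursive Charts}

We now let the signal strength be unknown. For a regular class $\Theta$ and a moderate $R\ge1$, put $\Theta_x=x^{-1/2}\Theta$ for $1\le x\le R$, and write $n^*=n^*(\Theta)$. By Corollary 1, $D^*(\Theta_x)=(1+o(1))xn^*$ uniformly in $x$. We compare a chart with procedures that know $x$ and have unlimited memory, through the {\em excess delay}
\[
\Ex(\tau)=\sup_{1\le x\le R}\ \sup_{\mu\in\Theta_x}\frac{\SD(\tau,\mu)}{D^*(\Theta_x)}-1 .
\]
Let $\Lambda=1+\ln R$.

\begin{theorem}
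Let $\Theta$ be regular.

(a) Every linear chart with $m$ registers satisfies
\[
\Ex(\tau)\ge\frac2\pi\arctan\frac{\Lambda}{2\pi(m+2)}-o(1).
\]

(b) For each $\eta>0$ there is $h_0(\eta)>0$ with the following property. If $m$ and $R$ are fixed and $\Lambda/m\le h_0$, some time-invariant chart with $m$ registers satisfies
\[
\Ex(\tau)\le(1+\eta)\frac{\Lambda}{\pi^2m}+o(1).
\]
Thus, letting $\gamma\to\infty$ and then $\Lambda/m\to0$, the least excess delay is asymptotic to $(1+\ln R)/(\pi^2m)$.
\end{theorem}

The filters built for (b) have complex eigenvalues. When $R$ is large, ordinary EWMAs suffice. Put
\[
\varepsilon(h)=\frac h{\pi^2}\Big(1+\frac h{2\pi}\Big)\big(1-e^{-\pi^2/h}\big)^{-2}.
\]

\begin{theorem}
Fix $h>0$ and $\varepsilon$ with $\varepsilon(h)<\varepsilon<1$. There is a constant $C=C(h,\varepsilon)$ such that, for all $R\ge1$ and integers $n_0\ge1$, the EWMA bank with weights
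\[
\beta_j=1-\exp(-e^{-jh}/n_0),\qquad -C\le j\le C+h^{-1}\ln R,
\]
satisfies
\begin{equation}\label{good}
J(n)\ge(1-\varepsilon)n\quad(n_0\le n\le Rn_0),\qquad J(\infty)\ge Rn_0 .
\end{equation}
For regular $\Theta$ and moderate $R$, a chart on such a bank has $\Ex\le\varepsilon/(1-\varepsilon)+o(1)$. So EWMA banks attain the constant $1/\pi^2$ as $R\to\infty$ and then $h\to0$.
\end{theorem}

We prove the lower bound first.

\begin{lemma}
Let $q(u)=\max(u,1)^{-2}$. Every subspace $V\subset L^2(0,R)$ of dimension at most $m$ satisfies
\[
\int_0^R\dist^2(\one_{[0,u]},V)\,q(u)\,du\ge\frac{2\Lambda}\pi\arctan\frac{\Lambda}{2\pi(m+2)} .
\]
\end{lemma}

\noindent{\it Proof.} Let $s_1\ge s_2\ge\cdots$ be the singular values of the operator $g\mapsto F$, $F(u)=\int_0^ug$, from $L^2(0,R)$ to $L^2(q\,du)$. The left side is the squared Hilbert--Schmidt norm of its restriction to $V^\perp$, so it is at least $\sum_{j>m}s_j^2$.

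Consider the following functions, extended by zero: $F=\sin\xi u$ on $[0,1]$ with $\xi=\pi,2\pi,\ldots$, and $F=\sqrt u\sin(\xi\ln u)$ on $[1,R]$ with $\xi\ln R=\pi,2\pi,\ldots$. They are orthogonal for both $\int F'^2$ and $\int qF^2$, and each has $\int F'^2\le(\frac14+\xi^2)\int qF^2$. The number of them with $\xi\le\pi(j+1)/\Lambda$ is
\[
\lfloor(j+1)/\Lambda\rfloor+\lfloor(j+1)(\ln R)/\Lambda\rfloor\ge j .
\]
Hence $s_j^{-2}\le\frac14+\pi^2(j+1)^2/\Lambda^2$. The sum is therefore at least $\int_{m+2}^\infty(\frac14+\pi^2y^2/\Lambda^2)^{-1}dy$, which is the right side. \qed

\medskip\noindent{\it Proof of Theorem 3(a).} We may assume $\Ex\le1$. Fix a small $\eta$, and put $n_0=\lfloor n^*/(1+2\eta)\rfloor$, $K=\lceil Rn_0\rceil$ and $W=2K$. Let $V_t\subset\mathbb R^K$ be spanned by the $m$ weight sequences with which $X_t,\ldots,X_{t-K+1}$ enter $Y_t$. For $0\le j\le K$ put
\[
\ell_t(j)=\dist^2(\one_{[0,j)},V_t)\le j,\qquad
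\bar\ell(j)=\frac1{E_\infty\tau}\sum_{t\ge2M}E_\infty[\ell_t(j);\,\tau>t].
\]
For a linear chart $\ell_t(j)$ is not random, but this form of $\bar\ell$ will be used again in the Appendix.

Information that has been lost is never recovered. Indeed, for $k'\ge j$, the weights of $Y_{\nu+k'}$ on the observations up to time $\nu+j$ are linear combinations of those of $Y_{\nu+j}$. Restricting to the times $(\nu+j-K,\nu+j]$ gives $k'-J_\nu(k')\ge\ell_{\nu+j}(j)$. Hence, for $j\le k$,
\begin{equation}\label{loss}
J_\nu(k')\le k\qquad\text{whenever } k'\le k+\ell_{\nu+j}(j).
\end{equation}

Take $k=\max(j,n_0)$ and $x=\min(k/n_0,R)$, so that $(1+\eta)k<xn^*=n^*(\Theta_x)$. By (\ref{loss}), Lemma 3 and (L), some $\mu\in\Theta_x$ satisfies
\[
Q^\mu\big(\nu\ge M,\ T\le k+\ell_{\nu+j}(j)\big)\le W\gamma^{-\kappa}.
\]
Since $w_\nu\ge w_{\nu+j}$, it follows that, uniformly in $j$,
\begin{equation}\label{key}
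\sup_{\mu\in\Theta_x}\SD(\tau,\mu)\ge k+\bar\ell(j)-o(k).
\end{equation}
The left side is at most $(1+\Ex)(1+3\eta)k$. Therefore $\bar\ell(j)\le(\Ex+7\eta)\max(j,n_0)$.

Now regard $V_t$ as a space of step functions on $[0,R]$ with steps of length $1/n_0$. With $j=\lfloor un_0\rfloor$,
\[
\dist^2(\one_{[0,u]},V_t)\le\frac{(\sqrt{\ell_t(j)}+1)^2}{n_0}\le\frac{\ell_t(j)}{n_0}+\frac{3\max(u,1)}{\sqrt{n_0}} .
\]
Average this as in the definition of $\bar\ell$, where the total weight tends to $1$, and integrate against $q(u)\,du$. The result is at most $(\Ex+8\eta)\Lambda$. Lemma 4 bounds it from below, and $\eta$ is arbitrary. \qed

\medskip
The constructions are easier in continuous time. A {\em set of rates} is a multiset $\{a_j\}$ in the right half-plane that is closed under conjugation, and is either finite or equal to $\{e^{jh}:j\in\mathbb Z\}$. Let $\mathcal V$ be the closed span in $L^2(0,\infty)$ of the functions $u^ie^{-a_ju}$, with $i$ less than the multiplicity of $a_j$. Put $\ell(t)=\dist^2(\one_{[0,t]},\mathcal V)$. Let
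\[
B(z)=\prod_j\pm\frac{z-a_j}{z+\bar a_j}
\]
be the Blaschke product of the rates. Multiplying Laplace transforms by $B$ defines an isometry $U$ of $L^2(0,\infty)$.

\begin{lemma}
Let $\Phi$ have Laplace transform $B(z)/z$. Then
\[
\ell(t)=\|U^*\one_{[0,t]}\|^2=\int_0^t\Phi(s)^2ds .
\]
If there are $m<\infty$ rates, then for each $n_0$ some filter with $m$ registers and eigenvalues $e^{-a_j/n_0}$ has $J(n)\ge n-n_0\,\ell(n/n_0)$.
\end{lemma}

\noindent{\it Proof.} A function is orthogonal to $\mathcal V$ exactly when its Laplace transform vanishes at the rates. By Blaschke factorization in $H^2$ (Garnett (1981, Chapter II)), $\mathcal V^\perp$ is the range of $U$. This gives the first equality. Next, $\int_0^tUf=\int_0^tf(u)\Phi(t-u)\,du$, since both sides have the same Laplace transform. Maximizing over $\|f\|=1$ gives the second equality.

For the last claim, average over the cells $[i/n_0,(i+1)/n_0)$. This is a contraction that fixes $\one_{[0,n/n_0]}$. It maps the real functions in $\mathcal V$ into the solutions of the real linear recurrence with characteristic roots $e^{-a_j/n_0}$. These solutions form the space $V$ of a filter. \qed

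\begin{lemma}
For each $\eta>0$ there is $\varepsilon_0>0$ with the following property. For all $\varepsilon<\varepsilon_0$ and $R\ge1$, some set of at most $(1+\eta)\Lambda/(\pi^2\varepsilon)$ rates has $\ell(t)\le\varepsilon t$ on $[1,R]$.
\end{lemma}

\noindent{\it Proof.} It is enough to obtain the factor $1+O(\eta)$. First fix $R$. The function $H(y)=\min(R,1/|y|)$ has integral $2\Lambda$ over $[-1,1]$. Choose an even, continuous, compactly supported $H_1\ge0$ that has integral $2(1+\eta)\Lambda$ and exceeds $H$ on $[-1,1]$. Its Poisson integral at a small height $\sigma$ still exceeds $H$ there. This remains true when $H_1(y)\,dy$ is approximated closely enough by $d$ equal atoms at symmetric points $y_1,\ldots,y_d$. With $\Omega=\pi d/((1+\eta)\Lambda)$, we thus have
\[
\vartheta'(y):=\frac1\Omega\sum_{j=1}^d\frac{2\sigma}{\sigma^2+(y-y_j)^2}>H(y),\qquad|y|\le1 .
\]
For a large integer $k$ put $\varrho=k\Omega$, and take each rate $\varrho(\sigma+iy_j)$ with multiplicity $k$. There are $(1+\eta)\Lambda\varrho/\pi$ rates, and $B(i\omega)$ is a constant multiple of $\exp(-i\varrho\,\vartheta(\omega/\varrho))$.

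Fix $t\in[1,R]$. Extend $\one_{[0,t]}$ to the left, to a function $g$ that is supported on $[-1,t]$ and smooth except at $t$. Then $|\hat g(\omega)|\sim1/|\omega|$ at infinity. The Fourier multiplier $\overline{B(i\omega)}$ preserves $L^2(-\infty,0)$. So $U^*\one_{[0,t]}$ is the restriction to $(0,\infty)$ of the function with transform $\overline{B(i\omega)}\,\hat g(\omega)$.

Let $0\le\chi\le1$ be smooth, supported on $|y|\le1/t$, and equal to $1$ for $|y|\le1/((1+\eta)t)$. Split the transform with the factors $1-\chi(\omega/\varrho)$ and $\chi(\omega/\varrho)$. As $k\to\infty$, the first part has squared norm at most $(1+\eta+o(1))t/(\pi\varrho)$, by Plancherel's identity. Up to a factor of modulus one, the second part at $u>0$ is
\[
\frac\varrho{2\pi}\int_{-1}^tg(s)\int\chi(y)\,e^{i\varrho(\vartheta(y)+y(u-s))}\,dy\,ds .
\]
On the support of $\chi$ we have $\vartheta'>t$. So the derivative $\vartheta'(y)+u-s$ of the phase is at least a constant times $1+u$. Three integrations by parts bound the second part by $O(\varrho^{-2}(1+u)^{-3})$, which is negligible. Since $\ell$ is nondecreasing, a finite grid of values of $t$ gives $\ell(t)\le(1+O(\eta))t/(\pi\varrho)$ on all of $[1,R]$. Choosing the least $k$ that makes this at most $\varepsilon t$ proves the claim for fixed $R$.

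For uniformity in $R$, cover $[0,\ln R]$ by $\lfloor\eta\ln R\rfloor$ intervals of length $1/\eta$ and one remaining interval, whose length is rounded up to a multiple of $\eta$. Only finitely many lengths occur. For each interval take the rates constructed above, suitably dilated, and form the union. Adding rates can only decrease $\ell$. The values of $1+\text{length}$ sum to at most $(1+\eta)\Lambda$. \qed

\medskip\noindent{\it Proof of Theorem 3(b).} Suppose that a moderate filter satisfies (\ref{good}) with $n_0=\lceil(1+\eta')^4n^*/(1-\varepsilon)\rceil$, where $\eta'>0$ is small. Apply (U) and Lemma 2 with $\eta'$ in place of $\eta$, taking $n=\lfloor xn_0\rfloor$ for $\mu\in\Theta_x$. The same test serves for all $x$, and the delay is at most $xn_0+\eta'$. Letting $\eta'\to0$ slowly, we get
\begin{equation}\label{conv}
\Ex\le\varepsilon/(1-\varepsilon)+o(1).
\end{equation}
Now take $\varepsilon=(1+\eta/2)\Lambda/(\pi^2(m-1))$. Lemmas 5 and 6 give the first part of (\ref{good}) with $m-1$ registers. One more EWMA, with weight $1/(Rn_0)$, gives the second part. For small $h_0$, (\ref{conv}) is the stated bound. \qed

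\medskip\noindent{\it Proof of Theorem 4.} For the rates $\{e^{jh}:j\in\mathbb Z\}$,
\[
F(w):=B(e^w)=\tanh\frac w2\prod_{j\ge1}\tanh\frac{jh-w}2\tanh\frac{jh+w}2 .
\]
This function satisfies $F(w+h)=-F(w)$ and $F(w+2\pi i)=F(w)$. Its poles are simple and lie at $jh+\pi i$ modulo $2\pi i$. Let $\xi$ be an odd multiple of $\pi/h$. Moving the contour of $\int_{-h/2}^{h/2}F(w)e^{-i\xi w}dw$ up by $2\pi i$ shows that this integral is a constant divided by $\sinh\pi\xi$. Hence, for a real constant $c$,
\[
F(w)=c\sum_{n\ge0}\frac{\sin\xi_nw}{\sinh\pi\xi_n},\qquad \xi_n=\frac{(2n+1)\pi}h,\qquad|\mathrm{Im}\,w|<\pi .
\]
On $\mathrm{Im}\,w=\pi/2$ we have $|F|=1$. Parseval's identity there gives $c^2\sum_n\cosh(\pi\xi_n)/(2\sinh^2\pi\xi_n)=1$, so $c^2\le2\sinh\pi\xi_0$.

The Laplace transform of $s^{-i\xi}/\Gamma(1-i\xi)$ is $z^{i\xi-1}$, and $|\Gamma(1-i\xi)|^2=\pi\xi/\sinh\pi\xi$. Therefore, for some phases $\theta_n$,
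\[
\Phi(s)=\sum_{n\ge0}\alpha_n\sin(\theta_n-\xi_n\ln s),\qquad
\alpha_n^2=\frac{c^2}{\pi\xi_n\sinh\pi\xi_n}\le\frac{2h}{\pi^2}e^{-2n\pi^2/h}.
\]
Also $\int_0^t\sin^2(\theta-\xi\ln s)\,ds\le\frac t2(1+\frac1{2\xi})$. Lemma 5 and Minkowski's inequality now give $\ell(t)\le\varepsilon(h)t$ for all $t>0$.

By Dini's theorem, the rates with $|j|\le C-1$ already give $\ell(t)\le\varepsilon t$ on $[1,e^h]$, for some $C\ge1$. Dilation by $e^h$ shifts the index by one. So the rates $e^{-jh}$ with $-C\le j\le C+h^{-1}\ln R$ give the same bound on $[1,R]$. Lemma 5 yields the first part of (\ref{good}). The second part holds because $J(\infty)\ge1/\min_j\beta_j$. The bound on $\Ex$ is (\ref{conv}). \qed

\begin{cor}
Let $W\to\infty$ be moderate. Consider the $\log_2W+O(1)$ EWMAs with weights $1-\exp(-2^{-j})$, $-C\le j\le C+\log_2W$, where $C$ is an absolute constant. For large $\gamma$ and every procedure $\tau$, some chart $\tau'$ on this bank satisfies
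\[
\SD(\tau',\mu)\le1.085\,\SD(\tau,\mu)+2\qquad\text{for all }\mu\text{ with }\SD(\tau,\mu)\le W/3 .
\]
This is false with $1.069$ in place of $1.085$, even if $\tau'$ may be any linear chart with $\log_2W+O(1)$ registers.
\end{cor}

\noindent{\it Proof.} Since $1/(1-\varepsilon(\ln2))<1.0846$, the first claim follows from Theorem 1(a) and Theorem 4 with $n_0=1$ and $R=W$. For the second, scale a class so that $n^*=\ln W$, and let $R=W/(4\ln W)$. By (U) and Lemma 2, a chart $\tau$ on a shift register has $\Ex(\tau)=o(1)$. By Theorem 3(a), $\Ex(\tau')\ge\frac2\pi\arctan\frac{\ln2}{2\pi}-o(1)$, and this constant exceeds $0.0699$. \qed

\medskip
Table 1 evaluates the bounds of Theorems 3(a) and 4, rounded outwards.

\begin{center}
Table 1. Worst ratio of SADDT to the optimal SADDT, as $R\to\infty$\\[4pt]
\begin{tabular}{|l|c|c|c|c|}\hline
Registers per doubling of $R$ & 1/2 & 1 & 2 & 4\\ \hline
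Any linear chart, at least & 1.138 & 1.069 & 1.035 & 1.017\\
Geometric EWMA bank, at most & 1.208 & 1.085 & 1.039 & 1.019\\ \hline
\end{tabular}
\end{center}

\section{Threshold Technique and Adaptive Weights}

In this section the streams are independent with unit variance.

\subsection{Hard threshold}

We use the sparse regime of Chan (2017). Fix $\delta>0$, $0<\zeta<1$ and $(1-\zeta)/2<\alpha<1-\zeta$, and let $\ln\gamma\sim N^\zeta$. Let $\Theta$ consist of the vectors in $\{0,\delta\}^N$ with at least $N^{1-\alpha}/2$ nonzero entries. Chan's constant is
\[
\rho=\begin{cases}\alpha-(1-\zeta)/2,&\alpha\le3(1-\zeta)/4,\\[2pt]
(\sqrt{1-\zeta}-\sqrt{1-\zeta-\alpha})^2,&\alpha>3(1-\zeta)/4 .\end{cases}
\]
Let $\tilde Y_{it}=Y_{it}\sqrt{(2-\beta)/\beta}$ be the standardized EWMA of stream $i$. The hard-threshold chart of Wu and Wu (2022) makes an alarm when
\[
\sum_{i=1}^Ng(\tilde Y_{it})>d,\qquad g(z)=z^2\one_{[|z|>s]} .
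\]
We run it with the stationary start and the safety alarm of Lemma 2.

\begin{theorem}
Here $D^*(\Theta)\sim2\rho\,\delta^{-2}\ln N$. Let $s^2=2q\ln N$ with $q=\min(4\rho,1-\zeta)$. Then $\beta$ and $d$ can be chosen so that the hard-threshold chart has $ARL_0\ge\gamma$ and
\[
\sup_{\mu\in\Theta}\SD=(2c_1+o(1))\,\rho\,\delta^{-2}\ln N,\qquad 2c_1=2.4554\ldots
\]
It is therefore first-order optimal among all charts on a single EWMA.
\end{theorem}

\noindent{\it Proof.} Put $p_0=(1-q+\zeta)/2\ge\zeta$ and $p(r)=1-\alpha-(\sqrt q-\sqrt r)^2$. In both cases of the definition of $\rho$, we have $\rho<q$ and $p(\rho)=p_0$. Fix $r\in(\rho,q)$ and $p_1\in(p_0,p(r))$. Let $d=N\,Eg(Z)+N^{p_1}$, where $Z\sim N(0,1)$.

Take $\lambda=N^{\zeta-p_0}/s^2\le1/s^2$. Since $E[g(Z)^2e^{\lambda g(Z)}]=N^{-q+o(1)}$, Chernoff's bound shows that the test $\sum g>d$ has level at most
\[
\exp\big(-\lambda N^{p_1}+\lambda^2N^{1-q+o(1)}\big)=\exp\big(-N^{\zeta+p_1-p_0+o(1)}\big)\le\gamma^{-2}.
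\]

The statistic is stochastically increasing in the absolute values of the means. So, to bound the miss probability at $c\mu$ for $c^2\delta^2\ge2r\ln N$, we may suppose that $\lceil N^{1-\alpha}/2\rceil$ means equal $\sqrt{2r\ln N}$ and the rest vanish. The expectation then exceeds $d$ by $y=N^{p(r)+o(1)}$. The second moments of the summands add up to $v=N^{\max(1-q,\,p(r))+o(1)}$. The summands are independent and nonnegative, so the miss probability is at most $\exp(-y^2/(2v))$. This is at most $\gamma^{-2}$, because $2p(r)-(1-q)>\zeta$ and $p(r)>\zeta$. In particular $n^*\le2r\delta^{-2}\ln N$.

In the other direction, let each stream change independently with probability $N^{-\alpha}$. This prior concentrates on $\Theta$. Take $k=\lfloor(1-\eta)2\rho\,\delta^{-2}\ln N\rfloor$ observations, with $\eta$ small. Chan (2017, Section 6) proves that their log-likelihood ratio is below $2N^\zeta/3$ with probability tending to $1$ under this mixture. So every test of level $1/\gamma$ has average power at most $o(1)+e^{2N^\zeta/3}/\gamma\to0$, and $n^*\ge k$. Corollary 1 gives $D^*(\Theta)$.

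For one EWMA, all the $S_t^n$ in Lemma 2 equal $\tilde Y_t$, so the chart built there is the hard-threshold chart. Take $a=2r\delta^{-2}\ln N$, $n=\lceil(1+\eta)c_1a\rceil$ and $\beta=1-e^{-y_1/n}$, and let $r\downarrow\rho$ and $\eta\downarrow0$ slowly. Theorem 2 gives the matching lower bound. \qed

\medskip\noindent{\bf Remark.} The weight obtained is $\beta\sim0.5117\,\delta^2/(\rho\ln N)$. This is the design rule of Wu and Wu (2022), with the shift per stream in place of the signal strength and $\rho\ln N$ in place of $\ln ARL_0$.

\subsection{Adaptive weights and resets}

In a {\em controlled chart}, a controller chooses a symbol $C_t$ at each time. The symbol is an arbitrary, possibly randomized, function of $(C_1,\ldots,C_{t-1},Y_{t-1},X_t)$, and the alphabet has size at most $\exp(N^{o(1)})$. The coefficients $A_t,b_t$ in (\ref{rec}) and the decision to make an alarm are functions of $(C_1,\ldots,C_t)$.

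The recursive CUSUM chart of Pignatiello and Runger (1990) is of this form. So are the chart of Crosier (1988) and the adaptive CUSUM and Shiryayev--Roberts charts based on an EWMA estimate of $\mu$, once their scalar quantities are rounded to $N^{o(1)}$ digits.

\begin{theorem}
Let $\Theta=\{\delta e_1,\ldots,\delta e_N\}$ be regular, where the $e_i$ are the coordinate vectors, and suppose that $\ln\gamma=o(\ln N)$. Then the bound of Theorem 3(a) holds for all controlled charts with $m$ registers.
\end{theorem}

The proof is in the Appendix. So for this class, adaptation cannot improve the constant $1/\pi^2$.

\medskip\noindent{\bf Remark.} Some condition on the class is needed. For $N=1$ and a known shift, the CUSUM procedure is a controlled chart with one register and is first-order optimal.

\section{Discussion and Conclusions}

The design of a high-dimensional chart separates into two problems. The choice of alarm rule is a fixed-sample testing problem, which depends on the signal class and the covariance. The choice of filter is an $L^2$ approximation problem, which depends on neither. This supports the recommendation of Wu and Wu (2022) in a precise sense. One EWMA always keeps $81.45\%$ efficiency at its design strength. When the strength is largely unknown, a geometric EWMA bank is asymptotically the best linear use of memory.

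The results are of first order. They assume Gaussian observations that are independent over time, a known covariance, and moderate delays. They count the numbers carried from one step to the next, and do not bound the time needed to evaluate the alarm rule. That rule is explicit in Example 1 and Theorem 5, but in general it comes from a minimax argument. Theorem 6 does not cover weights that adapt separately in each stream. Finally, the lower bound for time-varying and controlled charts is sharp only as $\Lambda/m\to0$. We have not determined whether $c_1$ remains optimal for such charts with a single register.

\section{Appendix: Proof of Theorem 6}

For a controlled chart, $V_t$, $\ell_t(j)$ and $J_\nu(k)$ are functions of the symbols, and (\ref{loss}) and Lemma 4 hold on every path. So it is enough to prove (\ref{key}). Keep the notation of that proof, and put $\theta=\delta/\sqrt x$. The test based on the largest coordinate shows that $n^*\delta^2\le(2+o(1))\ln N$. Hence, for a constant $\lambda=\lambda(\eta)>0$,
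\begin{equation}\label{snr}
\theta^2(k+1)\le2(1-2\lambda)\ln N .
\end{equation}

Fix $\nu\ge M$. Condition on the history up to time $s=\nu-M$ and on the controller's randomization. Let $P_0$ be the in-control law of the later data, let $P_i$ be their law when stream $i$ shifts by $\theta$ after $\nu$, and let $\bar P=N^{-1}\sum_iP_i$. Unmarked expectations are under $P_0$.

For a string $c=(c_{s+1},\ldots,c_t)$ with $t\le\nu+W$, let $\mathcal A^c$ be the event that the controller outputs $c$. There are at most $e^H$ strings, with $H=N^{o(1)}$. Let $Y^c$ be the state at time $t$ computed with the coefficients prescribed by $c$, whether or not $\mathcal A^c$ occurs. Its $i$th column is an affine function of stream $i$. Call $c$ {\em live} if it gives $J_\nu(u-\nu)\le k$ for all $\nu<u<t$. We claim that, for a constant $\lambda'>0$ and each $t$,
\begin{equation}\label{tv}
\sum_{c\text{ live, ending at }t}|\bar P(\mathcal A^c)-P_0(\mathcal A^c)|\le N^{-\lambda'} .
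\end{equation}

\noindent{\it Step 1: a maximal inequality.} Put $B_N=N^{1-\lambda}$. For each $c$, let $g_i^c\in[0,B_N]$ be a function of stream $i$ with mean at most $1$. Let $\mathcal G^c$ be trivial or generated by $Y^c$, and let $\sigma_i^c$ be $\mathcal G^c$-measurable signs. Put $S^c=\sum_i\sigma^c_i(g^c_i-E[g^c_i\mid\mathcal G^c])$ and $u=(NB_N)^{-1/2}$. The streams are independent given $\mathcal G^c$, and $e^y\le1+y+y^2$ for $|y|\le1$. Hence
\[
Ee^{\pm uS^c}\le E\prod_i\big(1+u^2B_NE[g_i^c\mid\mathcal G^c]\big)\le(1+1/N)^N\le e .
\]
It follows that
\begin{equation}\label{max}
E\max_c|S^c|/N\le\epsilon_1:=(H+2)N^{-\lambda/2}.
\end{equation}

\noindent{\it Step 2: truncated likelihood ratios.} Let $\xi_{ti}=\exp(\theta X_{it}-\theta^2/2)$ for $t>\nu$, and $\xi_{ti}=1$ otherwise. Put
\[
F_{ti}=\prod_{s<u\le t}\xi_{ui},\qquad L_i^c=E[F_{ti}\mid Y^c],\qquad\tilde L_i^c=\min(L^c_i,B_N).
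\]
Let $c$ be live and end at $t$. Let $c'$ be $c$ without its last symbol, and put $G_i=\min(\tilde L_i^{c'}\xi_{ti},B_N)$. Both $L_i^{c'}$ and $L_i^{c'}\xi_{ti}$ are Gaussian likelihood ratios. Under $P_i$, the logarithm of each is $N(v/2,v)$ with $v\le\theta^2(k+1)$. By (\ref{snr}),
\[
1-EG_i\le P_i(L_i^{c'}>B_N)+P_i(L_i^{c'}\xi_{ti}>B_N)\le\epsilon_2:=2N^{-\lambda^2/4}.
\]
Since $Y^c$ is a function of $(Y^{c'},X_t)$, we have $E[L_i^{c'}\xi_{ti}\mid Y^c]=L_i^c$. Thus $E[G_i\mid Y^c]\le\tilde L_i^c$.

\medskip\noindent{\it Step 3: induction in time.} Summing over live strings that end at $t$, define
\[
\Delta_t=\frac1N\sum_i\sum_cE\Big|E\big[\one_{\mathcal A^c}(F_{ti}-\tilde L^c_i)\mid Y^c\big]\Big| ,\qquad\Delta_s=0 .
\]
Write
\[
F_{ti}-\tilde L_i^c=(F_{t-1,i}-\tilde L_i^{c'})\xi_{ti}+(\tilde L_i^{c'}\xi_{ti}-G_i)+(G_i-E[G_i\mid Y^c])-(\tilde L_i^c-E[G_i\mid Y^c]).
\]
We bound the four contributions to $\Delta_t$, using that the events $\mathcal A^c$ are disjoint.

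(i) The event $\mathcal A^c$ is the intersection of $\mathcal A^{c'}$ with an event determined by $(Y^{c'},X_t)$. The latter events are disjoint as the last symbol varies. Refine the conditioning to $(Y^{c'},X_t)$ and sum over the last symbol. Since $X_t$ is independent of the past and $E\xi_{ti}=1$, the first term contributes at most $\Delta_{t-1}$.

(ii) The second term is nonnegative and does not depend on the last symbol. Sum over that symbol and integrate out $X_t$. This leaves $\tilde L_i^{c'}-E[G_i\mid Y^{c'}]$, a function of stream $i$ with values in $[0,B_N]$ and mean at most $\epsilon_2$. By (\ref{max}), the contribution is at most $\epsilon_1+\epsilon_2$.

(iii) For the third term, express each absolute value through a $Y^c$-measurable sign. By (\ref{max}), the contribution is at most $\epsilon_1$.

(iv) The last bracket is a function of stream $i$ with values in $[0,B_N]$ and mean at most $\epsilon_2$. It contributes at most $\epsilon_1+\epsilon_2$.

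Thus $\Delta_t\le(M+W)(3\epsilon_1+2\epsilon_2)$. The left side of (\ref{tv}) is at most
\[
\Delta_t+E\max_{c\text{ live}}\Big|N^{-1}\sum_i\tilde L_i^c-1\Big|\le\Delta_t+\epsilon_1+\epsilon_2 .
\]
Since $M+W=N^{o(1)}$, this proves (\ref{tv}).

\medskip\noindent{\it Step 4: the delay.} Stop the symbol string at the first $t>\nu$ with $J_\nu(t-\nu)>k$, or at $\nu+W$ if that is earlier. The stopped string is live. Summing (\ref{tv}) over $t$ shows that its laws under $\bar P$ and $P_0$ differ by $o(1)$ in total variation, uniformly in $j$, $\nu$ and the conditioning. By (\ref{loss}), it determines
\[
(k+\ell_{\nu+j}(j))\,\one_{[\tau>\nu+k+\ell_{\nu+j}(j)]} ,
\]
which is at most $\min\{2k,(\tau-\nu)^+\}$. Integrating over the histories with $\tau>\nu-M$, we obtain
\[
\frac1N\sum_iE_\nu^{\theta e_i}(\tau-\nu)^+\ge E_\infty\big[k+\ell_{\nu+j}(j);\ \tau>\nu+W\big]-o(k)\,P_\infty(\tau>\nu-M).
\]
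Sum over $\nu\ge M$ and divide by $E_\infty\tau$. By (\ref{level}), replacing $\tau>\nu+W$ with $\tau>\nu+j$ changes the result by at most $2kW/\gamma$. This gives (\ref{key}). \qed

\section*{References}
\begin{description}
\item[{\rm Apley, D. W. and Chin, C. (2007).}] An optimal filter design approach to statistical process control. {\em Journal of Quality Technology} {\bf 39}, 93--117.
\item[{\rm Borell, C. (1982).}] Positivity improving operators and hypercontractivity. {\em Mathematische Zeitschrift} {\bf 180}, 225--234.
\item[{\rm Cao, Y. (2026).}] Optimal decay spectra for linear recurrences. arXiv:2604.07658.
\item[{\rm Chan, H. P. (2017).}] Optimal sequential detection in multi-stream data. {\em Annals of Statistics} {\bf 45}, 2736--2763. Section numbers refer to arXiv:1506.08504.
\item[{\rm Chen, Y., Wang, T., and Samworth, R. J. (2022).}] High-dimensional, multiscale online changepoint detection. {\em Journal of the Royal Statistical Society B} {\bf 84}, 234--266.
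\item[{\rm Crosier, R. B. (1988).}] Multivariate generalizations of cumulative sum quality-control schemes. {\em Technometrics} {\bf 30}, 291--303.
\item[{\rm Datar, M., Gionis, A., Indyk, P., and Motwani, R. (2002).}] Maintaining stream statistics over sliding windows. {\em SIAM Journal on Computing} {\bf 31}, 1794--1813.
\item[{\rm Fran\c{c}ois, A., Orvieto, A., and Bach, F. (2025).}] An uncertainty principle for linear recurrent neural networks. arXiv:2502.09287.
\item[{\rm Garnett, J. B. (1981).}] {\em Bounded Analytic Functions}. Academic Press, New York.
\item[{\rm Glover, K., Lam, J., and Partington, J. R. (1991).}] Rational approximation of a class of infinite-dimensional systems: the $L_2$ case. In {\em Progress in Approximation Theory}, Academic Press, 405--440.
\item[{\rm Gong, T., Kipnis, A., and Xie, Y. (2024).}] Higher-criticism for sparse multi-stream change-point detection. arXiv:2409.15597.
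\item[{\rm Han, D. and Tsung, F. (2004).}] A generalized EWMA control chart and its comparison with the optimal EWMA, CUSUM and GLR schemes. {\em Annals of Statistics} {\bf 32}, 316--339.
\item[{\rm Han, D., Tsung, F., Hu, X., and Wang, K. (2007).}] CUSUM and EWMA multi-charts for detecting a range of mean shifts. {\em Statistica Sinica} {\bf 17}, 1139--1164.
\item[{\rm Janson, S. (1997).}] {\em Gaussian Hilbert Spaces}. Cambridge University Press.
\item[{\rm Lai, T. L. (1995).}] Sequential changepoint detection in quality control and dynamical systems. {\em Journal of the Royal Statistical Society B} {\bf 57}, 613--658.
\item[{\rm Liu, J., van Handel, R., and Verd\'u, S. (2018).}] Second-order converses via reverse hypercontractivity. arXiv:1812.10129.
\item[{\rm Lorden, G. (1971).}] Procedures for reacting to a change in distribution. {\em Annals of Mathematical Statistics} {\bf 42}, 1897--1908.
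\item[{\rm Lowry, C. A., Woodall, W. H., Champ, C. W., and Rigdon, S. E. (1992).}] A multivariate exponentially weighted moving average control chart. {\em Technometrics} {\bf 34}, 46--53.
\item[{\rm Moen, P. A. J. (2025).}] A grid-based methodology for fast online changepoint detection. arXiv:2504.09573.
\item[{\rm Nagda, A. and Wein, A. S. (2026).}] From weak to strong testing in Gaussian models. arXiv:2609.36050.
\item[{\rm Nelson, E. (1973).}] The free Markoff field. {\em Journal of Functional Analysis} {\bf 12}, 211--227.
\item[{\rm Pignatiello, J. J. and Runger, G. C. (1990).}] Comparisons of multivariate CUSUM charts. {\em Journal of Quality Technology} {\bf 22}, 173--186.
\item[{\rm Pollak, M. and Tartakovsky, A. G. (2009).}] Optimality properties of the Shiryaev--Roberts procedure. {\em Statistica Sinica} {\bf 19}, 1729--1739.
\item[{\rm Pr\'ekopa, A. (1973).}] On logarithmic concave measures and functions. {\em Acta Scientiarum Mathematicarum} {\bf 34}, 335--343.
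\item[{\rm Shankar, K. H. and Howard, M. W. (2013).}] Optimally fuzzy temporal memory. {\em Journal of Machine Learning Research} {\bf 14}, 3785--3812.
\item[{\rm Srivastava, M. S. and Wu, Y. (1993).}] Comparison of EWMA, CUSUM and Shiryayev--Roberts procedures for detecting a shift in the mean. {\em Annals of Statistics} {\bf 21}, 645--670.
\item[{\rm Wang, H. and Xie, Y. (2022).}] Sequential change-point detection: computation versus statistical performance. arXiv:2210.05181.
\item[{\rm Wu, Y. and Wu, W. B. (2022).}] Sequential detection of common change in high-dimensional data stream. arXiv:2206.11727.
\item[{\rm Xie, Y. and Siegmund, D. (2013).}] Sequential multi-sensor change-point detection. {\em Annals of Statistics} {\bf 41}, 670--692.
\end{description}

\end{document}
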